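\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{property}{Property}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\Exp}{Exp}
\DeclareMathOperator{\Log}{Log}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Cut}{Cut}

\title{Global and Derivative-Accurate Approximation of Manifold-Valued
Functional Data via Functional Decoders}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine in which norms the decoder of a functional autoencoder can approximate manifold-valued functional data. The universal approximation theorem of Singh, Coyle and Zhang covers compact manifolds and latent sets of controlled diameter. We remove both restrictions: with one fixed exponential map as readout, the same decoder is universal on every compact latent set, for every complete connected Riemannian manifold. We then require the latent derivatives up to a real order $r$ to be approximated as well. We obtain necessary and sufficient conditions for the nearest-point readout on all compact manifolds, and for the exponential readout on all compact symmetric spaces. The manifold enters these conditions only through its homotopy groups. For square-integrable data, the exponential readout is universal for all compact manifolds and latent dimensions exactly when $r\le 1/2$. On the rotation group $SO(3)$, with at least three latent variables, it is universal exactly when $r\in[0,1/2]\cup[1,3/2]$.
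\end{abstract}

\section{Introduction}
Trajectories of directions, rotations and shapes are functional data (FD) with values in a curved space. A functional autoencoder summarizes each trajectory by a latent vector, and its decoder has to turn that vector back into a curve on the manifold. Singh et al.\ \cite{SCZ} proposed a decoder whose weights are functions of time, and showed that it is a universal approximator for Euclidean FD. For a compact manifold, their Theorem 1 uses a collection of exponential charts and applies to latent sets whose diameter is limited by the curvature. The theorem concerns function values only. Derivatives in the latent variable also matter, since they determine the sensitivity of a reconstruction and the metric that the decoder induces on the latent space.

The diameter restriction comes from the theory of networks whose output is a single point of a manifold. Kratsios and Bilokopytov \cite{KB} proved universality for Cartan--Hadamard targets. Kratsios and Papon \cite{KP} treated general targets locally and identified a homotopy obstruction to global approximation. Later works avoid the obstruction by changing the problem. Kratsios et al.\ \cite{KLLHD} let the network output probability measures. Elamvazhuthi et al.\ \cite{Ela} lifted the target measurably through one exponential map, in order to approximate it in a norm weaker than the uniform one. For FD, Singh \cite{CLASP} recently obtained a theorem without a diameter restriction by means of an ambient retraction. It concerns one particular submanifold of $L^2$, the closure manifold of closed curves, rather than curves with values in a given manifold.

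For derivatives, the closest results belong to the theory of Sobolev mappings. Smooth maps from an $s$-dimensional cube to a compact manifold $\M$ are dense in $W^{r,q}$ if and only if $s\le rq$ or $\pi_{\lfloor rq\rfloor}(\M)=0$. This is due to Schoen and Uhlenbeck \cite{SU2} and Bethuel \cite{Bet} for $r=1$ (see also Hang and Lin \cite{HL}), to Bousquet et al.\ \cite{BPV} for integer $r$, and to Brezis and Mironescu \cite{BM} and Detaille \cite{Det} for the remaining orders. Bourgain et al.\ \cite{BBM} determined when a circle-valued Sobolev map lifts through the exponential. Two features of our problem lie outside these results. The decoder error is a supremum over the latent variable of an integral over time, and at fractional orders its finiteness does not place the fixed-time sections in $W^{r,q}$. Moreover, the exponential map of a curved manifold is in general not a covering, so even smooth maps need not lift.

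In this work, we first prove the theorem of \cite{SCZ} for all compact latent sets and all complete connected manifolds, keeping the architecture and the error norm. We then characterize the orders of smoothness to which it extends. Section \ref{sec:dec} describes the decoder and states the global theorem, Section \ref{sec:der} gives the two characterizations, Section \ref{sec:ex} evaluates them on common manifolds, and Section \ref{sec:con} discusses what remains open. The proofs are in the appendices.

\section{Functional decoder}\label{sec:dec}
We normalize the time interval to $\T=[0,1]$ and fix $1\le q<\infty$. Let $\M$ be a smooth, complete, connected Riemannian manifold without boundary, of dimension $d\ge1$, with distance $d_\M$ and an arbitrary base point $o$. The space $L^q(\T,\M)$ consists of the measurable curves at finite distance from the constant curve $o$ in the metric
\[
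\dist_q(y,\tilde y)=\Big(\int_\T d_\M(y(t),\tilde y(t))^q\,dt\Big)^{1/q}.
\]
The space $\mathcal H(\T,\M)$ of \cite{SCZ} is the case $q=2$. When $\M$ is compact and isometrically embedded in $\R^p$, the metric $\dist_q$ dominates the ambient $L^q$ distance and is equivalent to it.

\subsection{Network architecture}
For a latent vector $x\in\R^s$, the decoder in Eqs.\ (2--4) of \cite{SCZ} is
\begin{equation}\label{dec}
\D(x)(t)=\mathcal W^{(3)}(t)\,a\Big(\mathcal W^{(2)}(t)\,a\big(\mathcal W^{(1)}(t)x+b_1(t)\big)+b_2(t)\Big).
\end{equation}
The weights and biases are continuous in $t$, the activation $a$ acts componentwise, and the two hidden widths are arbitrary. We call $\D$ \emph{time-affine} if $b_1$ is affine in $t$ and all other parameters are constant. Such a decoder is represented exactly in any cubic spline basis, and its second-derivative roughness penalty is zero. All our positive results hold with time-affine decoders, and all our negative results hold for the full class \eqref{dec}.

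A readout $\rho$ is applied to $\D(x)(t)$ at each time. We study two readouts, both independent of the target:
\begin{itemize}
\item the exponential map $\Exp=\Exp_o:T_o\M\cong\R^d\to\M$;
\item for compact $\M\subset\R^p$, the nearest-point projection $\Pi:O\to\M$ of a fixed thin tubular neighborhood $O$. In this case the decoder must take its values in $O$ on the latent set under consideration.
\end{itemize}

\subsection{Global universal approximation}
A target may admit no continuous lift through $\Exp$, so an approximate lift needs seams along which its error is large. In a functional decoder the seams can move with $t$. Each latent vector then lies on a seam for a short time only, which gives the following theorem. Its proof is in Appendix \ref{app:1}.

\begin{theorem}\label{th:1}
Let $\M$ be complete and connected, and let $a$ be continuous and not a polynomial. For every continuous $f:\R^s\to L^q(\T,\M)$, every compact $E\subset\R^s$ and every $\epsilon>0$, there is a time-affine decoder $\D$ with
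\[
\sup_{x\in E}\dist_q\big(\Exp\circ\D(x),f(x)\big)<\epsilon .
\]
\end{theorem}

For $q=2$ this contains both parts of \cite[Theorem 1]{SCZ}, where the decoder is likewise understood to depend on $E$. The Euclidean part is the case in which $\Exp$ is the identity.

\section{Approximation with latent derivatives}\label{sec:der}
From now on $\M\subset\R^p$ is compact. Write $r=k+\alpha\ge0$, with $k$ an integer and $0\le\alpha<1$. For a cube $E\subset\R^s$ and a $C^k$ map $G:E\to L^q(\T,\R^p)$, set
\begin{equation}\label{norm}
\|G\|_{r,E}=\sum_{i=0}^k\sup_{x\in E}\|D^iG(x)\|_q
+\sup_{x\ne x'\in E}\frac{\|D^kG(x)-D^kG(x')\|_q}{|x-x'|^\alpha}.
\end{equation}
The last term is omitted when $\alpha=0$, and the norm is $+\infty$ if $G$ is not $C^k$.

Let $\F^{r,q}$ be the class of maps $f:\R^s\to L^q(\T,\M)$ that are $C^k$ into $L^q(\T,\R^p)$ and for which, if $\alpha>0$, the quotient in \eqref{norm} tends to zero locally uniformly as $|x-x'|\to0$. The last condition holds for every limit of smooth maps, and for every map with a larger H\"older exponent. The class $\F^{0,2}$ consists of the continuous targets of \cite{SCZ}.

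We assume that $a\in C^{\lceil r\rceil}(\R)$ is not a polynomial. A readout $\rho$ is \emph{$(r,q)$-universal} if
\[
\inf_\D\|\rho\circ\D-f\|_{r,E}=0\qquad\text{for every } f\in\F^{r,q}\text{ and every cube }E\subset\R^s .
\]
Every compact set lies in a cube, so this is a global property.

\subsection{Nearest-point readout}
We write $\pi_j(\M)$ for the $j$th homotopy group, with $\pi_0(\M)=0$ because $\M$ is connected. The next theorem, proved in Appendix \ref{app:2}, also shows that no other architecture or continuous readout can enlarge the range of universality.

\begin{theorem}\label{th:2}
The readout $\Pi$ is $(r,q)$-universal if and only if
\begin{equation}\label{P}\tag{P}
s\le rq,\qquad\text{or}\qquad \pi_{\lfloor rq\rfloor}(\M)=0,\qquad\text{or}\qquad rq\in\Z\text{ and }r\notin\Z .
\end{equation}
If \eqref{P} fails, there is one $f\in\F^{r,q}$ such that $\inf_G\|G-f\|_{r,E}>0$ on every cube $E$, however small. Here $G$ ranges over all measurable maps $E\times\T\to\M$ that are continuous in $x$.
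\end{theorem}

For integer $r$ we deduce sufficiency from the Sobolev density theorem. For other $r$ we give a direct construction. The third alternative in \eqref{P}, absent from the criterion for $W^{r,q}$, arises because the decoder can remove a topological defect at different spatial scales at different times.

\subsection{Exponential readout}
The exponential readout needs only $d$ outputs and puts no constraint on their values. It meets an additional obstruction, governed by
\[
c(\M)=\min\{j\ge2:\pi_j(\M)\ne0\},\qquad \min\emptyset=\infty .
\]
The following theorem is proved in Appendix \ref{app:3}.

\begin{theorem}\label{th:3}
\textup{(a)} For every compact connected $\M$, the readout $\Exp$ is $(r,q)$-universal whenever $rq\le1$ and $r<1$.

\textup{(b)} Let $\M$ be a compact connected Riemannian symmetric space, and let $c=c(\M)$. Then $\Exp$ is $(r,q)$-universal if and only if \eqref{P} holds and
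\begin{equation}\label{X}\tag{X}
s<c,\qquad\text{or}\qquad rq<c,\qquad\text{or}\qquad rq=c\text{ and }r\notin\Z .
\end{equation}
If \eqref{X} fails, the target that cannot be approximated may be taken smooth in $x$ and constant in $t$.
\end{theorem}

\section{Examples}\label{sec:ex}
Compact symmetric spaces include flat tori, round spheres, projective spaces, Grassmannians and compact Lie groups with bi-invariant metrics. Table \ref{tab} evaluates Theorem \ref{th:3}(b) for square-integrable FD.

\begin{table}[ht]
\centering
\caption{Exact range of orders for which $\Exp$ is $(r,2)$-universal.}\label{tab}
\begin{tabular}{lccl}
\toprule
Manifold & $c(\M)$ & Latent dimension & Orders $r$\\
\midrule
Circle, flat tori & $\infty$ & $s\ge2$ & $[0,1/2]\cup[1,\infty)$\\
$S^d$, $d$ even & $d$ & $s\ge d$ & $[0,d/2)$\\
$S^d$, $d\ge3$ odd & $d$ & $s\ge d$ & $[0,d/2]$\\
Planar shape space $\mathbb{CP}^n$ & $2$ & $s\ge2$ & $[0,1)$\\
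Rotations $SO(3)$ & $3$ & $s\ge3$ & $[0,1/2]\cup[1,3/2]$\\
\bottomrule
\end{tabular}
\end{table}

The circle excludes $1/2<r<1$ and $S^2$ excludes $r\ge1$, so Theorem \ref{th:3}(a) is exact for $q=2$. The two readouts can behave differently: for $S^2$ and $s=2$, the readout $\Pi$ is universal at every order, whereas $\Exp$ cannot approximate first derivatives. The admissible orders need not form an interval, because increasing $r$ shrinks the target class as well as strengthening the norm.

\section{Conclusion}\label{sec:con}
We showed that the functional decoder needs no bound on the latent diameter and only one exponential map. Obstructions appear when latent derivatives are measured, and Theorems \ref{th:2} and \ref{th:3} locate them exactly.

The results have three limitations. They give no bounds on widths or weights, and the constructed curves can vary rapidly in time. For $r>0$ they assume a differentiable activation, so ReLU is covered only at $r=0$. Finally, on manifolds that are not symmetric, we do not characterize the universality of $\Exp$ for $rq>1$, although Property \ref{pr:exp} gives a sufficient condition.

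\appendix

\section{Preliminaries}
Distances in $\R^s$ are taken in the maximum norm. Given the cube $E$, fix a cube $Q$ with integer vertices that contains the $1$-neighborhood of $E$. We write
\[
h_n=2^{-n},\qquad \kappa_j=\frac{j+1}{q}-r .
\]
The symbol $D^i$ denotes derivatives in $x$, and estimates are for $0\le i\le k+1$ unless stated otherwise. Constants $C$ never depend on a scale parameter. Constants $B,B'$ may depend on the scales already chosen, but are not random and do not depend on the index $m$ introduced below.

\subsection{From random fields to decoders}

\begin{property}\label{pr:net}
Let $n\ge0$, and let $a\in C^n(\R)$ be non-polynomial. Every vector-valued $C^n$ map $V$ on $E\times\T$ is a $C^n$ limit of time-affine decoders.
\end{property}
\begin{proof}
Linear combinations of the functions $y\mapsto a(w\cdot y+b)$ are dense in $C^n$ on compact boxes \cite[Theorems 3.1 and 4.1]{Pin}. Approximate $V$ by such a network in the variable $(x,t)$. Then compose with a second such network that approximates the identity in $C^n$ on a box containing the range of the first. The composition has the form \eqref{dec}, and $t$ enters only through an affine $b_1$.
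\end{proof}

We regard $\T$ as a probability space and enlarge it to a product $\Omega=\T\times Z$ whenever independent random variables are needed. The norm $\|\cdot\|_q$ in \eqref{norm} is then taken over $\Omega$. Since $f$ is continuous in probability, it has a jointly measurable $\M$-valued version $f(x,t)$, which we always use.

A \emph{field} is a measurable map $G(x,\omega)\in\R^p$ that is smooth in $x$ on a cube, with derivatives up to order $k+1$ bounded uniformly in $(x,\omega)$. It is a \emph{$\rho$-field} if each path $G(\cdot,\omega)$ equals $\rho\circ V$ for some smooth map $V$ into the domain of $\rho$. Thus the $\Pi$-fields are exactly the $\M$-valued fields.

The next property replaces the extra randomness by fast switching in time, as in the chattering lemma of control theory \cite{War}.

\begin{property}\label{pr:chat}
Let $f\in\F^{r,q}$, and let $u$ be a $\rho$-field on $E$. Then $\inf_\D\|\rho\circ\D-f\|_{r,E}\le\|u-f\|_{r,E}$, where the infimum is over time-affine decoders.
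\end{property}
\begin{proof}
The space $C^{k+1}(E)$ is separable. Hence $u$ is a limit in $L^q(\Omega;C^{k+1}(E))$ of fields that use only finitely many of its paths. We may therefore assume that $u=u_{I(\omega)}$, where $I$ takes finitely many values and $u_\nu=\rho\circ V_\nu$.

Let $\lambda_\nu(t)=\Pr(I=\nu\mid t)$. Divide $\T$ into $n$ equal intervals, and divide each interval $\T'$ into subintervals of lengths $\int_{\T'}\lambda_\nu$. Let $\T^n_\nu$ be the union of the $\nu$th subintervals. Testing against continuous functions shows that $\one_{\T_\nu^n}\to\lambda_\nu$ weak-$*$ in $L^\infty(\T)$. The convergence is therefore uniform on compact subsets of $L^1(\T)$.

For $i\le k$, the functions $|D^i(u_\nu-f)(x)|^q$, $x\in E$, form such a subset. The $q$th powers of the H\"older quotients of $D^k(u_\nu-f)$ also lie in one, because the quotient extends continuously by zero to the diagonal of $E\times E$. Consequently,
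\[
\Big\|\sum\nolimits_\nu\one_{\T^n_\nu}u_\nu-f\Big\|_{r,E}\longrightarrow\|u-f\|_{r,E}.
\]
Fix a large $n$. Since $E$ is convex and the domain of $\rho$ is open and connected, any two $V_\nu$ are smoothly homotopic in that domain. Insert such homotopies, stationary near their ends, around the switching times, on intervals of total length $\tau$. This produces a smooth map $V$ from $E\times\T$ into the domain of $\rho$. Its $x$-derivatives are bounded independently of $\tau$, so the error changes by $O(\tau^{1/q})$. Now apply Property \ref{pr:net} with order $\lceil r\rceil$.
\end{proof}

It will be enough to control the error on average over $x$. For $n\ge0$, an \emph{$(A,n)$-block} is a field $G$ on $Q$ with
\[
\|D^iG\|_{L^q(Q\times\Omega)}\le A\,h_n^{r-i}\qquad(0\le i\le k+1).
\]
If $r$ is an integer, let $\N(G)=\sum_{i\le r}\|D^iG\|_{L^q(Q\times\Omega)}$. Otherwise, let $\N(G)$ be the infimum of all $A$ such that $G=\sum_{n\ge0}G_n$ in $L^q(Q\times\Omega)$, with each $G_n$ an $(A,n)$-block. In both cases $\N$ is subadditive, and $\N(G)\le CA$ for a single $(A,n)$-block. The passage to uniform estimates uses a random translation, in the spirit of Federer and Fleming \cite{FF}.

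\begin{property}\label{pr:avg}
Let $f\in\F^{r,q}$. If there are $\rho$-fields $u$ on $Q$ with $\N(u-f)$ arbitrarily small, then $\inf_\D\|\rho\circ\D-f\|_{r,E}=0$ over time-affine decoders.
\end{property}
\begin{proof}
Let $z$ be independent and uniform on $[-\gamma,\gamma]^s$, with $\gamma\le1$, and put $\tilde G(x)=G(x+z)$. The derivatives of $f$ up to order $k$ are uniformly continuous on $Q$, and the H\"older quotient vanishes at the diagonal. Hence $\|\tilde f-f\|_{r,E}\to0$ as $\gamma\to0$.

Fix $\gamma$. For every $x\in E$,
\[
\|D^i\tilde G(x)\|_q\le(2\gamma)^{-s/q}\|D^iG\|_{L^q(Q\times\Omega)}.
\]
For integer $r$, this gives $\|\tilde G\|_{r,E}\le C_\gamma\N(G)$. For other $r$, let $G=\sum_nG_n$ be a sum of $(A,n)$-blocks. The series $\sum_nD^i\tilde G_n$ converges uniformly for $i\le k$, with norm at most $C_\gamma A$. In addition,
\begin{equation}\label{hold}
\|D^k\tilde G(x)-D^k\tilde G(x')\|_q\le C_\gamma A\sum_n\min\{h_n^\alpha,\ |x-x'|h_n^{\alpha-1}\}\le C_\gamma A|x-x'|^\alpha .
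\end{equation}
So the same bound holds. Thus $\|\tilde u-f\|_{r,E}\le C_\gamma\N(u-f)+\|\tilde f-f\|_{r,E}$. Choose $\gamma$, then $u$, and apply Property \ref{pr:chat} to $\tilde u$.
\end{proof}

Properties \ref{pr:chat} and \ref{pr:avg} use only the restriction of $f$ to $Q$.

When approximating a fixed field $g$, we may \emph{discard} an event $F$ by setting the approximant equal to $o$ on $F$. This multiplies the existing error terms by $\one_{F^c}$, which preserves their block bounds. It also adds the term $\one_F(o-g)$, for which $\N\le C_g\Pr(F)^{1/q}$. Events whose probability can be made arbitrarily small after $g$ is fixed are therefore harmless.

\subsection{Grid constructions}
For a closed set $S\subset\R^s$ and $h>0$, let $\chi_{S,h}$ be the indicator of the $3h/2$-neighborhood of $S$, mollified at scale $h/4$ with a nonnegative kernel. It takes values in $[0,1]$ and satisfies $|D^i\chi_{S,h}|\le Ch^{-i}$. It equals $1$ where $\dist(\cdot,S)\le h$, and $0$ where $\dist(\cdot,S)\ge2h$.

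Fix $\delta=h_{n_0}$. The \emph{cells} are the closed cubes of the grid $\delta\Z^s$ in $Q$. The skeleton $K^j$ is the set of points of $Q$ with at most $j$ coordinates outside $\delta\Z$, so $K^s=Q$ and $K^{-1}=\emptyset$.

Let $e_\nu(x)=\dist(x_\nu,\delta(\Z+\frac12))$. For $0\le j<s$, let $\Delta_j(x)$ be the $(j+1)$th smallest of $e_1(x),\dots,e_s(x)$. This is the distance from $x$ to the dual skeleton $S_j=\{\Delta_j=0\}$. We have $\Delta_0\le\dots\le\Delta_{s-1}\le\delta/2$ and
\begin{equation}\label{vol}
\operatorname{vol}\{x\in Q:\Delta_j(x)\le\tau\delta\}\le C\tau^{j+1}.
\end{equation}
The following maps are a variant of the thickening construction of \cite{BPV}.

\begin{property}\label{pr:ret}
For $0\le j<s$ there are smooth maps $\Psi_j:Q\setminus S_j\to K^j$ with the following properties. Let $\B$ be any union of cells, and put
\[
\Phi_{j,\B}(x)=x+\chi_{\B,\delta}(x)\,(\Psi_j(x)-x).
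\]
Then $\Psi_j$ and $\Phi_{j,\B}$ map each cell into itself, they agree on every cell that meets $\B$, and
\[
|D^i\Psi_j|+|D^i\Phi_{j,\B}|\le C\delta\,\Delta_j^{-i}\qquad(1\le i\le k+1).
\]
If $j\le\ell<s$ and $x\notin S_j$, the segment from $\Psi_j(x)$ to $\Psi_\ell(x)$ lies in $K^\ell$.
\end{property}
\begin{proof}
Take a regularized distance $\tilde\Delta_j$, smooth off $S_j$, with $\Delta_j/C\le\tilde\Delta_j\le\Delta_j$ and $|D^i\tilde\Delta_j|\le C\Delta_j^{1-i}$ \cite[Chapter VI, Theorem 2]{Ste}. Let $\zeta:\R\to[0,1]$ be smooth, equal to $0$ on $(-\infty,-\frac12]$ and to $1$ on $[\frac12,\infty)$. For $x_\nu\in[\delta b,\delta(b+1)]$ with $b\in\Z$, set
\[
\Psi_j(x)_\nu=\delta b+\delta\,\zeta\Big(\frac{x_\nu-\delta(b+\frac12)}{\tilde\Delta_j(x)}\Big).
\]
Whenever $e_\nu\ge\Delta_j/2$, this rounds $x_\nu$ to the nearest point of $\delta\Z$. That happens for all $x_\nu$ within $\delta/4$ of $\delta\Z$, so the pieces join smoothly. At least $s-j$ coordinates have $e_\nu\ge\Delta_j$, so $\Psi_j(x)\in K^j$. At least $s-\ell$ coordinates have $e_\nu\ge\Delta_\ell$. Both $\Psi_j$ and $\Psi_\ell$ round these coordinates, which proves the last assertion.

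Where the derivatives of $\zeta$ contribute, the numerator is at most $\tilde\Delta_j$ in absolute value. The chain rule then gives the bound for $\Psi_j$. The bound for $\Phi_{j,\B}$ follows from the Leibniz rule, $|\Psi_j(x)-x|\le\delta$ and $\Delta_j\le\delta$. Finally, cells are convex, and $\chi_{\B,\delta}=1$ on every cell that meets $\B$.
\end{proof}

An \emph{$\ell$-singular field} is a measurable map whose paths are smooth on $Q\setminus S_\ell$ and satisfy $|D^iG|\le B\Delta_\ell^{-i}$. For $m\ge0$, put
\[
\theta_{j,m}=1-\chi_{S_j,\,\delta2^{-m}},\qquad\text{so that}\qquad\theta_{j,0}=0 .
\]

\begin{property}\label{pr:cut}
Let $0\le j\le\ell<s$ and $m\ge1$.

\textup{(a)} Let $n\ge n_0$, and let $G$ be an $\ell$-singular field with
\begin{equation}\label{sing}
\|D^iG(x)\|_q\le A\,h_n^r\Big(\frac{\delta}{h_n\Delta_\ell(x)}\Big)^i .
\end{equation}
Then $(\theta_{\ell,m}-\theta_{\ell,m-1})G$ is a $(CA2^{-m\kappa_\ell},n+m)$-block.

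\textup{(b)} Let $g$ be a field and $u$ an $\ell$-singular field. Let $\Theta$ be a random smooth map $(Q\setminus S_j)\times[0,1]\to\M$ with $\Theta(x,0)=o$, $\Theta(x,1)=u(x)$ and
\begin{equation}\label{hom}
|D^i\partial_\lambda^{i'}\Theta(x,\lambda)|\le B\Delta_j(x)^{-i}\qquad(i+i'\le k+1).
\end{equation}
Then $u_m(x)=\Theta(x,\theta_{j,m}(x))$, extended by $o$ on $S_j$, is an $\M$-valued field, and
\[
u_m-g=\theta_{\ell,m}(u-g)+R_m,
\]
where $R_m$ is a $(B'2^{-m\kappa_j},n_0+m)$-block.
\end{property}
\begin{proof}
(a) The cutoff is supported in $\{\delta2^{-m}\le\Delta_\ell\le4\delta2^{-m}\}$, which has volume at most $C2^{-m(\ell+1)}$ by \eqref{vol}. On this set, each derivative of either factor costs at most $Ch_{n+m}^{-1}$. The $i$th derivative of the product therefore has norm at most
\[
CAh_n^r\,2^{-m(\ell+1)/q}\,h_{n+m}^{-i}=CA2^{-m\kappa_\ell}h_{n+m}^{r-i}.
\]
(b) We have $u_m=o$ where $\Delta_j\le\delta2^{-m}$, and $\theta_{\ell,m}=0$ where $\Delta_\ell\le\delta2^{-m}$. Hence the $i$th derivatives of $u_m$, $g$ and $\theta_{\ell,m}(u-g)$ are bounded by $B'h_{n_0+m}^{-i}$. Where $\Delta_j\ge2\delta2^{-m}$, both cutoffs equal $1$ and $R_m=0$. Apply \eqref{vol} and absorb the factor $\delta^{-r}$ into $B'$.
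\end{proof}

\subsection{Stability of homotopy classes}
Part (b) of the next property is classical \cite{SU2,BN}; we include its short proof.

\begin{property}\label{pr:stab}
Let $\ell\ge1$ be an integer.

\textup{(a)} Suppose that $rq>\ell$, or that $rq=\ell$ and $r\in\Z$. Let $\Sigma\subset E$ be a round $\ell$-sphere or a flat $\ell$-ball. If $G_n$ are jointly measurable and $\|G_n\|_{r,E}\to0$, then along a subsequence, for almost every $t$, we have $G_n(\cdot,t)\to0$ in $L^\infty(\Sigma)$ or in $W^{1,\ell}(\Sigma)$.

\textup{(b)} Let continuous maps $w_n:S^\ell\to\M$ converge to a Lipschitz map $w$, either uniformly or in $W^{1,\ell}$. Then $w_n$ is homotopic to $w$ for large $n$.
\end{property}
\begin{proof}
(a) Take $r'=r$ if $r\in\Z$. Otherwise take $r'\in(k,r)$ with $r'q>\ell$. Integration by parts against countably many test functions shows that, for almost every $t$, the $L^q$-valued derivatives of $G_n|_\Sigma$ give the weak derivatives of $G_n(\cdot,t)|_\Sigma$. Fubini's theorem yields
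\[
\int_\T\|G_n(\cdot,t)\|_{W^{r',q}(\Sigma)}^q\,dt\le C\|G_n\|_{r,E}^q .
\]
In the fractional case, this uses the integrability of $|x-x'|^{(r-r')q-\ell}$ on $\Sigma\times\Sigma$. Pass to a subsequence converging for almost every $t$. The Sobolev embedding sends $W^{r',q}(\Sigma)$ into $W^{1,\ell}(\Sigma)$ when $r\in\Z$, and into $L^\infty(\Sigma)$ otherwise.

(b) Uniformly close maps are homotopic, by applying $\Pi$ to the segments joining them. In the Sobolev case, let $w_n^h(y)$ be the average of $w_n$ over the geodesic ball of radius $h$ about $y$, with $w_n^0=w_n$. Its distance from $\M$ is at most the mean oscillation of $w_n$ on that ball. By the Poincar\'e inequality, this is at most $C\|D(w_n-w)\|_{L^\ell}+Ch\operatorname{Lip}(w)$. Fix a small $h_*>0$. For large $n$, the maps $\Pi(w_n^h)$, $0\le h\le h_*$, form a homotopy. By $L^1$ convergence, its endpoint is uniformly close to $w$.
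\end{proof}

\section{Proof of Theorem \ref{th:1}}\label{app:1}
We may assume that $E$ is a cube. Choose $\delta>0$ so that $\dist_q(f(x),f(y))<\epsilon$ whenever $x\in E$ and $|x-y|\le2\delta$.

For each $y\in\delta\Z^s$ there is a continuous $\xi_y:\T\to\R^d$ with $\dist_q(\Exp\circ\xi_y,f(y))<\epsilon$. Indeed, approximate $f(y)$ by a function with finitely many values, and lift these values by the Hopf--Rinow theorem. Then approximate the lift almost everywhere by uniformly bounded continuous functions, and use dominated convergence.

For $0<\tau<1/2$, let $\varphi:\R^s\to[0,1]$ be continuous, with $\varphi(x)=1$ for $|x|\le(\frac12-\tau)\delta$ and $\varphi(x)=0$ for $|x|\ge\delta/2$. With $\mathbf e=(1,\dots,1)$, define
\[
V(x,t)=\sum_{y\in\delta\Z^s}\varphi(x+\delta t\mathbf e-y)\,\xi_y(t).
\]
This map is continuous, and at most one term is nonzero at each point. Hence $d_\M(o,\Exp V)\le|V|\le B$ on $E\times\T$, with $B$ independent of $\tau$.

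Fix $x\in E$. Let $\T_x$ be the set of times at which some coordinate of $x+\delta t\mathbf e$ is within $\tau\delta$ of $\delta(\Z+\frac12)$. It has measure at most $2s\tau$. At all other times $V(x,t)=\xi_y(t)$, where $y$ is the vertex nearest to $x+\delta t\mathbf e$. At most $s+1$ vertices occur, each within $2\delta$ of $x$. Therefore
\[
\dist_q\big(\Exp V(x,\cdot),f(x)\big)^q\le(s+1)(2\epsilon)^q+\int_{\T_x}\big(B+d_\M(o,f(x)(t))\big)^q\,dt .
\]
The functions $d_\M(o,f(x)(\cdot))$, $x\in E$, form a compact subset of $L^q(\T)$. The integral thus tends to zero uniformly in $x$ as $\tau\to0$.

By Property \ref{pr:net}, $V$ is a uniform limit of time-affine decoders. Since $\Exp$ is uniformly continuous on bounded sets and $\epsilon$ was arbitrary, the theorem follows.\qed

\section{Proof of Theorem \ref{th:2}}\label{app:2}

\subsection{Sufficiency at integer orders}
For $r=0$, Theorem \ref{th:1} with the activation $\tanh$ supplies $\Pi$-fields arbitrarily close to $f$. Property \ref{pr:chat} converts them into decoders with the given activation.

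For $r=k\ge1$, we use the following theorem: if $kq\ge s$ or $\pi_{\lfloor kq\rfloor}(\M)=0$, then $C^\infty(Q,\M)$ is dense in $W^{k,q}(Q,\M)$; see \cite[Theorem 1 and the preceding paragraph]{BPV}. Let $u_1,u_2,\dots$ be a dense sequence of smooth maps. As in the proof of Property \ref{pr:stab}(a), we have $f(\cdot,t)\in W^{k,q}(Q,\M)$ for almost every $t$, and its norm belongs to $L^q(\T)$.

For each $t$, select the first map among $u_1,\dots,u_n$ that is nearest to $f(\cdot,t)$. This defines a $\Pi$-field $u^{(n)}$, and $\N(u^{(n)}-f)\to0$ by dominated convergence. Property \ref{pr:avg} applies.

\subsection{Sufficiency at non-integer orders}
The construction adapts Bethuel's good and bad cubes \cite{Bet}, variable-scale smoothing \cite{SU1,BPV}, and the removal of singularities along a dual skeleton \cite{HL,BPV}.

Choose $\iota>0$ so that the closed $2\iota$-neighborhood of $\M$ lies in $O$. In this subsection, $\Pi:\R^p\to\R^p$ denotes a smooth compactly supported map that agrees with the projection on this neighborhood.

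\paragraph{Step 1: smoothing.}
Let $\phi\in C_c^\infty((-1,1)^s)$ have integral one and vanishing moments of orders $1,\dots,k$. Let $v_n(\cdot,t)$ be the convolution of $f(\cdot,t)$ with $h_n^{-s}\phi(\cdot/h_n)$. Since $\M$ is bounded, $|D^iv_n|\le Ch_n^{-i}$. For $n\ge1$, define
\[
X_n=\dist(v_n,\M)+|v_n-v_{n-1}|,\qquad
Y_n=|v_n-f|+\sum_{i=0}^{k+1}h_n^i\,|D^i(v_n-v_{n-1})| .
\]
At distance $h$ from $y\in Q$, the remainder of the degree-$k$ Taylor polynomial of $f$ at $y$ has $L^q$ norm $o(h^r)$, uniformly in $y$. The mollifier reproduces that polynomial. Hence there is a sequence $\epsilon_n\downarrow0$ with
\begin{equation}\label{Y}
\|X_n(y)\|_q\le\|Y_n(y)\|_q\le\epsilon_nh_n^r\qquad(y\in Q).
\end{equation}
Every path of $X_n$ is $C/h_n$-Lipschitz. If it reaches $\iota$ on a dyadic cube $\sigma\subset Q$ of side $h_n$, it reaches $\iota/2$ on a fixed net in $\sigma$ of bounded cardinality. Markov's inequality gives
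\begin{equation}\label{mark}
\Pr\big(\max\nolimits_\sigma X_n\ge\iota\big)\le C\epsilon_n^qh_n^{rq}.
\end{equation}
If $X_n(y)<\iota$, the segment from $v_{n-1}(y)$ to $v_n(y)$ stays within $\iota$ of $\M$.

We also need a composition estimate. Suppose that $|D^iW|+|D^iW'|\le Ch_n^{-i}$ and $|D^i(W-W')|\le Ch_n^{-i}Y_n$ for all $i\le k+1$. Differentiating the identity $\Pi(W)-\Pi(W')=\int_0^1\Pi'(W'+\lambda(W-W'))(W-W')\,d\lambda$ gives
\begin{equation}\label{comp}
|D^i(\Pi(W)-\Pi(W'))|\le Ch_n^{-i}Y_n .
\end{equation}

Fix $n_0\ge1$, and put $\delta=h_{n_0}$, $\epsilon=\epsilon_{n_0}$ and $g=\Pi(v_{n_0})$. By \eqref{Y} and \eqref{comp}, the series $f-g=\sum_{n>n_0}(\Pi(v_n)-\Pi(v_{n-1}))$ consists of $(C\epsilon,n)$-blocks. Thus $\N(f-g)\le C\epsilon$. By Property \ref{pr:avg}, it remains to find an $\M$-valued field within $C\epsilon$ of $g$ in $\N$.

Let $\ell=\min\{s,\lfloor rq\rfloor\}$. For $n_1>n_0$, the skeleton $K^\ell$ is covered by $C\delta^{\ell-s}h_{n_1}^{-\ell}$ dyadic cubes of side $h_{n_1}$. Hence
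\[
\Pr\big(\max\nolimits_{K^\ell}X_{n_1}\ge\iota\big)\le C\delta^{\ell-s}\epsilon_{n_1}^q\,h_{n_1}^{rq-\ell}\longrightarrow0\qquad(n_1\to\infty).
\]
Fix a large $n_1$ and discard this event. If $\ell=s$, the field $\Pi(v_{n_1})$ is now $\M$-valued and differs from $g$ by a partial sum of the series above, so we are done. From here on, $\ell=\lfloor rq\rfloor<s$.

\paragraph{Step 2: good and bad cells.}
Call a cell \emph{bad} if either of the following holds:
\begin{itemize}
\item $X_{n_0}\ge\iota$ somewhere in the cell;
\item for some $n>n_0$, $X_n\ge\iota$ at a point of the cell within distance $2h_n$ of $K^{\ell-1}$.
\end{itemize}
The points in the second condition are covered by $C(\delta/h_n)^{\ell-1}$ dyadic cubes of side $h_n$, and there are no such points if $\ell=0$. Since $rq>\ell-1$, inequality \eqref{mark} gives
\begin{equation}\label{bad}
\Pr(\text{a given cell is bad})\le C\epsilon^q\Big(\delta^{rq}+\sum_{n>n_0}(\delta/h_n)^{\ell-1}h_n^{rq}\Big)\le C\epsilon^q\delta^{rq}.
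\end{equation}

Let $\B$ be the union of the bad cells, and let $\chi_n=\chi_{\B,h_n}$ for $n_0<n\le n_1$. For $n_0\le n\le n_1$, set
\[
W_n=v_{n_0}+\sum_{n_0<n'\le n}\chi_{n'}(v_{n'}-v_{n'-1}),\qquad g_n=\Pi(W_n),\qquad\bar g=g_{n_1}.
\]
If $\chi_{n'}(y)\ne0$, all earlier cutoffs equal $1$ at $y$. So $W_n(y)$ either equals $v_{n_0}(y)$, or lies on the segment from $v_{n'-1}(y)$ to $v_{n'}(y)$, where $n'\le n$ is the last index with $\chi_{n'}(y)\neq0$. Thus $W_n$ is bounded, and a geometric sum gives $|D^iW_n|\le Ch_n^{-i}$ for $i\ge1$. By \eqref{comp},
\begin{equation}\label{gn}
|D^i(g_n-g_{n-1})|\le Ch_n^{-i}Y_n .
\end{equation}

We claim that $\bar g$ is $\M$-valued on $K^\ell$ and on every cell that does not meet $\B$. Such a cell is good and lies at distance at least $\delta$ from $\B$, so $W_{n_1}=v_{n_0}$ is within $\iota$ of $\M$ there. On $K^\ell\cap\B$ we have $W_{n_1}=v_{n_1}$, which is within $\iota$ of $\M$ by Step 1.

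Now let $y\in K^\ell\setminus\B$. This point lies in a good cell, which settles the case where all cutoffs vanish at $y$. Otherwise, let $n$ be the last index with $\chi_n(y)\ne0$. Some bad cell lies at a distance from $y$ in the interval $(0,2h_n)$, and $2h_n\le\delta$. Hence some coordinate of $y$ is outside $\delta\Z$ but within $2h_n$ of it. Rounding that coordinate gives a point of $K^{\ell-1}$. Since the cell containing $y$ is good, $X_n(y)<\iota$. This proves the claim.

\paragraph{Step 3: retraction to the skeleton.}
Let $\Phi=\Phi_{\ell,\B}$ and $u=\bar g\circ\Phi$. By Step 2 and Property \ref{pr:ret}, $u$ is an $\M$-valued $\ell$-singular field. On cells that meet $\B$, we have $\Phi=\Psi_\ell$. On the other cells, $g_n-g_{n-1}=0$. Since both maps preserve cells,
\[
u-g=\sum_{n=n_0}^{n_1}G_n,\qquad G_{n_0}=g\circ\Phi-g,\qquad G_n=(g_n-g_{n-1})\circ\Psi_\ell\quad(n>n_0).
\]
Each $G_n$ satisfies \eqref{sing} with $A=C\epsilon$. For $n>n_0$, the chain rule and \eqref{gn} give
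\[
|D^iG_n(x)|\le C\Big(\frac{\delta}{h_n\Delta_\ell(x)}\Big)^iY_n(\Psi_\ell(x)).
\]
The point $\Psi_\ell(x)$ is not random, so \eqref{Y} applies. For $n=n_0$, we have $|D^iG_{n_0}|\le C\Delta_\ell^{-i}$. Also, $G_{n_0}$ vanishes near $x$ unless one of the boundedly many cells within $2\delta$ of $x$ is bad, so \eqref{bad} applies.

\paragraph{Step 4: a null-homotopy.}
Let $j=\lceil rq\rceil-1$, so that $0\le j\le\ell$ and $\kappa_j\ge0$. The map $\bar g|_{K^j}$ extends continuously to an $\M$-valued map on $K^{j+1}$, for one of two reasons:
\begin{itemize}
\item if $rq\notin\Z$, then $j=\ell$, and \eqref{P} gives $\pi_j(\M)=0$;
\item if $rq\in\Z$, then $j+1=\ell$, and $\bar g$ itself is an extension.
\end{itemize}
The inclusion $K^j\subset K^{j+1}$ is null-homotopic, by cellular approximation of a contraction of $Q$. Hence $\bar g|_{K^j}$ is homotopic to the constant $o$.

We need a measurable choice of homotopy with uniform bounds. By the Stone--Weierstrass theorem, there is a polynomial map $P$ with rational coefficients such that
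\[
|P(y,0)-o|<\iota,\qquad|P(y,1)-\bar g(y)|<\iota,\qquad\dist(P(y,\lambda),\M)<\iota
\]
on $K^j\times[0,1]$. Take the first such $P$ in a fixed enumeration. After discarding an event of arbitrarily small probability, only finitely many $P$ occur.

For $x\notin S_j$, put $y=\Psi_j(x)$, and join $u(x)$ to $o$ along the following paths:
\begin{enumerate}
\item the image under $\bar g$ of the segment from $\Phi(x)$ to $\Psi_\ell(x)$;
\item the image under $\bar g$ of the segment from $\Psi_\ell(x)$ to $y$;
\item the images under $\Pi$ of the segment from $\bar g(y)$ to $P(y,1)$, of the reversed path $P(y,\cdot)$, and of the segment from $P(y,0)$ to $o$.
\end{enumerate}
The first segment either is a single point of $K^\ell$ or lies in a cell that does not meet $\B$. The second lies in $K^\ell$. All the paths therefore lie in $\M$. Concatenate them with fixed smooth parametrizations that are stationary near the junctions, and reverse the direction. The result $\Theta$ satisfies \eqref{hom}, by Property \ref{pr:ret}, the bound $|D^i\bar g|\le Ch_{n_1}^{-i}$, and $\Delta_j\le\Delta_\ell$.

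\paragraph{Step 5: filling at a random scale.}
Let $u_m$ and $R_m$ be given by Property \ref{pr:cut}(b). Let $J$ be independent and uniform on $\{1,\dots,L\}$. Outside the discarded events, the $\M$-valued field $u_J$ satisfies
\begin{equation}\label{final}
u_J-g=\sum_{m=1}^L\sum_{n=n_0}^{n_1}\one_{\{J\ge m\}}(\theta_{\ell,m}-\theta_{\ell,m-1})G_n+\sum_{m=1}^L\one_{\{J=m\}}R_m .
\end{equation}
By Property \ref{pr:cut}(a), the $(m,n)$ term of the first sum is a $(C\epsilon2^{-m\kappa_\ell},n+m)$-block. Group the terms with equal $n+m$. Since $\kappa_\ell>0$, the first sum has $\N\le C\epsilon$.

Since $\kappa_j\ge0$ and $J$ is independent, the $m$th term of the second sum is a $(B'L^{-1/q},n_0+m)$-block. These blocks have distinct indices, so the second sum has $\N\le B'L^{-1/q}$. Taking $L$ large gives $\N(u_J-g)\le C\epsilon$, as required.

\subsection{Necessity}
Suppose that \eqref{P} fails, and let $\ell=\lfloor rq\rfloor$. Then $1\le\ell<s$, the hypothesis of Property \ref{pr:stab}(a) holds, and there is a smooth map $\psi:S^\ell\to\M$ that is not null-homotopic. We use the standard homogeneous singularity \cite{SU2,Bet} and let its center move with time.

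Let $z:\T\to\R^{\ell+1}$ be measurable with standard Gaussian law. Write $\bar x=(x_1,\dots,x_{\ell+1})$, and set
\[
w(y)=\psi(y/\|y\|_{2}),\qquad w(0)=o,\qquad f(x,t)=w(\bar x-z(t)).
\]
A dyadic partition of unity gives $w=\sum_{m\ge0}w_m$ off the origin, with $w_m$ smooth and $|D^iw_m|\le C_ih_m^{-i}$ for all $i$. For $m\ge1$, the map $w_m$ is supported in a ball of radius $Ch_m$. Since $z$ has a bounded density, the maps $f_m(x)=w_m(\bar x-z)$ satisfy
\[
\|D^if_m(x)\|_q\le C2^{-m\kappa_\ell}h_m^{r-i}.
\]
Estimating the H\"older quotient as in \eqref{hold} gives $\|f_m\|_{r,E}\le C2^{-m\kappa_\ell}$ on every cube. Thus $f$ is a limit of smooth maps in each of these norms, and $f\in\F^{r,q}$.

Suppose that $\|G_n-f\|_{r,E}\to0$, where the $G_n$ are $\M$-valued and continuous in $x$. Choose an $(\ell+1)$-ball in $E$ parallel to the first $\ell+1$ axes, with boundary $\Sigma$. For a set of times of positive measure, $z(t)$ lies in the interior of the projection of this ball onto those axes. At these times, $f(\cdot,t)|_\Sigma$ is smooth and not null-homotopic. In contrast, $G_n(\cdot,t)|_\Sigma$ extends continuously to the ball and is null-homotopic. This contradicts Property \ref{pr:stab}.\qed

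\section{Proof of Theorem \ref{th:3}}\label{app:3}
Let $c\ge1$ be an integer. We say that $\M$ has \emph{cut codimension at least $c$} if there are a connected Riemannian covering $\hat\M\to\M$ and a point $\hat o$ over $o$ with the following property. For every compact $A\subset\hat\M$, the cut locus $\Cut$ of $\hat o$ satisfies
\begin{equation}\label{codim}
\operatorname{vol}\{y\in A:\dist(y,\Cut)\le h\}\le C_A\,h^c\qquad(h>0).
\end{equation}
On the open set $\hat\M\setminus\Cut$, the logarithm $\Log$ at $\hat o$ is smooth. We identify $T_{\hat o}\hat\M$ with $T_o\M$, so that $\Exp\circ\Log$ is the covering projection there.

\subsection{Approximate lifting}

\begin{property}\label{pr:exp}
Let $\M$ be compact, with cut codimension at least $c$. If \eqref{P} holds and \eqref{X} holds for this $c$, then $\Exp$ is $(r,q)$-universal.
\end{property}
\begin{proof}
By Theorem \ref{th:2}, applied on $Q$ with the activation $\tanh$, we may assume that $f$ is smooth on $Q\times\T$. As in the projection method of Hardt and Lin \cite{HaL}, we first perturb the target. Let $w$ be independent and uniform in the ball of radius $\eta$ in $\R^p$, and set $g=\Pi(f+w)$. Then $g-f$ is a $(C\eta,0)$-block. Fix a small $\eta$; the constants below may depend on $f$ and $\eta$. By Property \ref{pr:avg}, it suffices to approximate $g$ in $\N$ by $\Exp$-fields.

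The map $g$ is smooth in $(x,t,w)$ on a compact convex set. It therefore lifts to a smooth map $\hat g$ into $\hat\M$ with compact range. In tubular coordinates one sees that the law of $g(x)$ has a density bounded uniformly in $x$, and hence so does the law of $\hat g(x)$. Let $\Gamma=\{x\in Q:\hat g(x)\in\Cut\}$. Since $\hat g$ is uniformly Lipschitz in $x$, inequality \eqref{codim} gives
\begin{equation}\label{hit}
\Pr(\Gamma\text{ meets a given cube of side }h)\le Ch^c .
\end{equation}
Fix $\delta=h_{n_0}$, and let $j=\min\{s,c-1\}$. Cover $K^j$ by $O(h^{-j})$ cubes of side $h$ and let $h\to0$. It follows that $\Gamma\cap K^j=\emptyset$ almost surely. If $s<c$, then $K^j=Q$, so $g=\Exp(\Log\hat g)$ is already an $\Exp$-field after a null event is discarded.

Suppose now that $j=c-1<s$. Let $\B$ be the union of the cells that meet $\Gamma$, and put $\Phi=\Phi_{j,\B}$ and $u=g\circ\Phi$. The range of $\Phi$ lies in the union of $K^j$ and the cells that miss $\Gamma$. This union is compact and almost surely disjoint from $\Gamma$. After discarding an event of arbitrarily small probability, $\hat g\circ\Phi$ therefore takes values in a fixed compact subset of $\hat\M\setminus\Cut$. Hence
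\[
\Theta(x,\lambda)=\Exp\big(\lambda\Log\hat g(\Phi(x))\big)
\]
satisfies \eqref{hom}. Apply Property \ref{pr:cut}(b) with $\ell=j$. The resulting fields $u_m=\Exp(\theta_{j,m}\Log(\hat g\circ\Phi))$ are $\Exp$-fields.

The difference $G=u-g$ satisfies $|D^iG|\le C\Delta_j^{-i}$. It vanishes near $x$ unless $\Gamma$ comes within $3\delta$ of $x$. By \eqref{hit}, it satisfies \eqref{sing} with $n=n_0$ and $A=C\delta^{\kappa}$, where $\kappa=\kappa_j=c/q-r$. Thus
\begin{equation}\label{eblock}
(\theta_{j,m}-\theta_{j,m-1})G\quad\text{is a }(C\delta^\kappa2^{-m\kappa},n_0+m)\text{-block}.
\end{equation}

If $rq<c$, then $\kappa>0$. Apart from the cost of the discarded event, $\N(u_m-g)\le C\delta^\kappa+CB'2^{-m\kappa}$. Choose $\delta$ small, then the discarded event, and then $m$ large.

If $rq=c$ and $r\notin\Z$, then $\kappa=0$, and we randomize twice. First take an independent $J$ uniform on $\{1,\dots,L\}$, with $L$ so large that $B'L^{-1/q}\le1$. Expand $u_J-g$ as in \eqref{final} and use \eqref{eblock}. Outside the discarded event, $u_J-g$ is a sum of $(C,n)$-blocks, one for each $n_0<n\le n_0+L$. The constant $C$ does not depend on $n_0$, on $L$, or on the discarded event.

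Carry out this construction for $L'$ successive choices of $n_0$, spaced so that the index ranges are disjoint. Select one of the $L'$ fields independently and uniformly at random. The result is an $\Exp$-field. Its distance from $g$ in $\N$ is at most $C(L')^{-1/q}$, plus the arbitrarily small cost of the discarded events. Letting $L'\to\infty$ finishes the proof.
\end{proof}

On a compact manifold, the distance from $o$ to its cut point is a Lipschitz function of the unit initial direction \cite{IT}. The cut locus is therefore a Lipschitz image of $S^{d-1}$, so \eqref{codim} holds with $\hat\M=\M$ and $c=1$. If $rq\le1$ and $r<1$, then \eqref{P} holds, and so does \eqref{X} with $c=1$. This proves Theorem \ref{th:3}(a).

\subsection{Geometry of symmetric spaces}
We collect two consequences of the classical structure theory \cite[Chapters V and VII]{Hel}. For a compact symmetric space, let $\mathsf K$ be the isotropy group at the base point. Let $\mathfrak a$ be a maximal abelian subspace of the tangent space, and let $\mathsf K_0$ be its pointwise stabilizer in $\mathsf K$. Every tangent vector lies in $\mathsf K\mathfrak a$. The set $\mathsf A=\Exp\mathfrak a$ is a flat torus covered by $\mathfrak a$. The dimension of the space equals $\dim(\mathsf K/\mathsf K_0)+\dim\mathfrak a$.

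\begin{property}\label{pr:sym}
Let $\M$ be a compact connected symmetric space.

\textup{(a)} $\M$ has cut codimension at least $c$ for every integer $1\le c\le c(\M)$.

\textup{(b)} There is an open coordinate ball $\mathcal U\subset\M$ with the following property. If $V$ is a continuous map from a connected space into $\Exp^{-1}(\mathcal U)$, then $V=\sigma\circ\Exp\circ V$ for some smooth section $\sigma:\mathcal U\to T_o\M$ of $\Exp$.
\end{property}
\begin{proof}
(a) The universal cover of $\M$ is the product of a Euclidean space and of irreducible, simply connected, compact symmetric spaces $\M'$. Each of these has $c(\M)\le c(\M')$. A point of the product lies in the cut locus exactly when one of its compact components does. It is therefore enough to prove \eqref{codim} for each $\M'$, with exponent $c(\M')$.

Use the notation above for $\M'$. Normalize the restricted roots so that $\xi\in\mathfrak a$ is conjugate exactly when some root takes a value in $\pi\Z\setminus\{0\}$ at $\xi$. Let $\beta$ be the highest root, with multiplicity $\mu\ge1$. Let $\Lambda$ be the intersection of $\{\beta=\pi\}$ with the closed positive chamber. It is a simplex of dimension $\dim\mathfrak a-1$.

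In a simply connected symmetric space, the cut locus equals the first conjugate locus \cite{Cri}. Hence $\Cut=\mathsf K\Exp\Lambda$. The $\mu$-dimensional root space of $\beta$ in the Lie algebra of $\mathsf K$ consists of Killing fields whose length at $\Exp\xi$ is proportional to $|\sin\beta(\xi)|$. These fields vanish on $\Exp\Lambda$. The pointwise stabilizer $\mathsf K_1$ of $\Exp\Lambda$ therefore has dimension at least $\dim\mathsf K_0+\mu$. So $\Cut$ is a smooth image of the compact set $(\mathsf K/\mathsf K_1)\times\Lambda$, whose dimension is at most $\dim\M'-\mu-1$. This gives \eqref{codim} with exponent $\mu+1$.

It remains to show that $c(\M')\le\mu+1$. We use the theorem of Bott and Samelson \cite{BS}: for a regular point $y$ of $\M'$, the $i$th mod-$2$ Betti number of the loop space of $\M'$ equals the number of geodesics of index $i$ from the base point to $y$. Choose a regular $\xi$ just beyond a relative interior point of $\Lambda$. The geodesic with initial vector $\xi$ has index $\mu$, so the loop space has nonzero mod-$2$ homology in degree $\mu$. By the Hurewicz theorem, the loop space is not $\mu$-connected. Hence $\pi_i(\M')\ne0$ for some $2\le i\le\mu+1$.

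(b) The action of $\mathsf K$ defines a smooth map $(\mathsf K/\mathsf K_0)\times\mathsf A\to\M$ between compact manifolds of equal dimension. By Sard's theorem it has a regular value, and it evenly covers a small ball $\mathcal U$ about that value. Since $\mathcal U$ is simply connected, the composite map $(\mathsf K/\mathsf K_0)\times\mathfrak a\to\M$ also covers $\mathcal U$ evenly.

This composite map is the surjection $(\mathsf K/\mathsf K_0)\times\mathfrak a\to T_o\M$ followed by $\Exp$. Hence every vector in $\Exp^{-1}(\mathcal U)$ lies on a smooth section $\sigma$ of $\Exp$ over $\mathcal U$. The set $\sigma(\mathcal U)$ is open, because $\sigma$ is an immersion between manifolds of equal dimension. Choose $\sigma$ through one value of $V$. The set $\{V=\sigma\circ\Exp\circ V\}=V^{-1}(\sigma(\mathcal U))$ is nonempty, closed and open, so it is the whole domain.
\end{proof}

Properties \ref{pr:exp} and \ref{pr:sym}(a) prove sufficiency in Theorem \ref{th:3}(b). When $c(\M)=\infty$, apply them with $c=s+1$.

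\subsection{Necessity}
Every map $\Exp\circ\D$ is continuous in $x$, so \eqref{P} is necessary by Theorem \ref{th:2}. Suppose that \eqref{X} fails for $c=c(\M)$. Then $2\le c\le s$, and the hypothesis of Property \ref{pr:stab}(a) holds with $\ell=c$.

Let $\mathcal U$ be the ball from Property \ref{pr:sym}(b), and let $y_0\in\mathcal U$. Choose a smooth $w:\R^c\to\M$ that equals $y_0$ outside the Euclidean unit ball and represents a nonzero element of $\pi_c(\M,y_0)$. Put $f(x,t)=w(x_1,\dots,x_c)$ and $E=[-2,2]^s$.

Assume that $\|\Exp\circ\D_n-f\|_{r,E}\to0$. Restrict to the ball of radius $2$ in $\R^c\times\{0\}$. By Property \ref{pr:stab}(a), there are a time $t$ and a subsequence such that the maps
\[
w_n=\Exp\circ V_n,\qquad V_n=\D_n(\cdot)(t),
\]
converge to $w$ on this ball, either uniformly or in $W^{1,c}$. In both cases, there are a concentric ball $\Sigma$ of radius in $(1,2)$ and a further subsequence with $w_n\to y_0$ uniformly on $\partial\Sigma$. In the Sobolev case this follows from Fubini's theorem and the embedding $W^{1,c}(S^{c-1})\subset C(S^{c-1})$.

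Using a cutoff in the chart, choose a smooth map $\tau:\M\to\mathcal U$ that is the identity near $y_0$. Identify $S^c$, in a bi-Lipschitz way, with two copies of $\Sigma$ glued along $\partial\Sigma$. Let $\bar w_n$ equal $w_n$ on the first copy and $\tau\circ w_n$ on the second, and define $\bar w$ from $w$ in the same way. For large $n$ the two pieces agree on $\partial\Sigma$, so $\bar w_n$ is continuous. Moreover, $\bar w_n\to\bar w$ uniformly or in $W^{1,c}(S^c)$.

Since $\mathcal U$ is contractible, $\bar w$ represents the same nonzero class as $w$. On the other hand, $\partial\Sigma$ is connected. For large $n$, Property \ref{pr:sym}(b) therefore gives a section $\sigma_n$ with $V_n=\sigma_n\circ w_n$ on $\partial\Sigma$. The maps $V_n$ and $\sigma_n\circ\tau\circ w_n$ glue to a continuous lift of $\bar w_n$ to $\R^d$, so $\bar w_n$ is null-homotopic. This contradicts Property \ref{pr:stab}(b).\qed

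\end{document}
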